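# Monotone Coins Under Cubic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We toss $n$ coins with nondecreasing success probabilities and estimate the probabilities by isotonic regression. Under squared loss, piecewise constant probability vectors are the easy ones. We ask how far this advantage extends to higher powers of the error, and find that it reverses at the third power. The expected sum of cubed errors is bounded by an absolute constant. Over finely spaced probabilities its worst case tends to exactly $1/3$, and staircases attain this limit. The result rests on a sharp inequality in Gaussian white noise: the cubic risk is at most twice the noise variance times the range of the signal, with equality for a single step. We also obtain the minimax rates for every exponent above two, and a smaller constant in the classical cube root risk bound.

## 1 INTRODUCTION

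The risk of isotonic regression has been analyzed in detail over the last two decades [Zhang, 2002, Chatterjee et al., 2015, Bellec, 2018]. Neykov [2019] carried this theory over to independent coin tosses

$$O_i\sim Ber(p_i),\qquad 0\le p_1\le\dots\le p_n\le 1. \tag{1.1}$$

The constrained likelihood estimate in this model is the isotonic regression

$$\widehat p_i=\max_{j\le i}\min_{l\ge i}\frac{O_j+\dots+O_l}{l-j+1}. \tag{1.2}$$

He showed that its total squared error is $O(n^{1/3})$ in general, but only $O(m\log(en/m))$ when $\mathbf p$ takes $m$ values. His upper bounds concern $\ell_q$ losses with $q\le2$, while his minimax lower bound is stated for all $q\ge1$. This suggests a question. *Beyond $q=2$, how long do piecewise constant vectors keep their advantage, and which vectors are the hardest once it is gone?*

The closest earlier work is that of Zhang [2002], who proved cube root bounds on the $\ell_q$ risk for $1\le q<3$, uniformly over signals of bounded range and with explicit constants. For $q>2$ and Gaussian noise, Guntuboyina and Sen [2018, Theorem 2.2] bound the total risk by a multiple of $m$, and show that this order is attained when the range is unrestricted. Soloff et al. [2019] compute the $\ell_q$ risk exactly at constant signals. Kulikov and Lopuhaä [2005] and Durot [2007] give $L_q$ asymptotics at smooth, strictly monotone functions. For squared loss, see also the minimax rates of Gao et al. [2020] and the instance-specific rates of Shang [2026].

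To our knowledge, the exact worst-case constant over signals of bounded range has not been determined for any of these losses. We determine it at the endpoint $q=3$, which Zhang's cube root bounds do not cover.

### 1.1 Summary of Results

- For all $n$ and $\mathbf p$ in model (1.1), $\mathbb E\|\widehat{\mathbf p}-\mathbf p\|_3^3<2.54$.
- Over vectors that cross $[0,1]$ in small increments, the supremum of this risk tends to $1/3$ and the infimum stays positive. Staircases are least favorable.
- In white noise of level $\sigma$ on the real line, every monotone signal of range $V$ satisfies
$$\mathbb E\int|\widehat\theta-\theta|^3\le 2\sigma^2V,$$
with equality for a single step. Sharp analogues hold for every $q>2$.
- For $q>2$ and $m\geq 2$, the minimax total risk over vectors with at most $m$ values is of order $\min(m,n^{1/3})^{(3-q)_+}$. Isotonic regression attains it.

### 1.2 Notation

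We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Norms are not normalized, so $\|\mathbf x\|_q^q=\sum_i|x_i|^q$. The vector $\mathbf p$ always has nondecreasing entries in $[0,1]$, and $m(\mathbf p)$ counts its distinct values. Its mesh is

$$\operatorname{mesh}(\mathbf p)=\max\{p_1,\ p_2-p_1,\ \dots,\ p_n-p_{n-1},\ 1-p_n\}.$$

The letter $W$ denotes standard Brownian motion. We often use the identity $\mathbb P(\sup_{s\ge0}(W_s-\mu s)>x)=e^{-2\mu x}$ for $\mu,x\geq 0$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ reaches $y$ with probability at most $1/y$.

### 1.3 Organization

Section 2 states the results for coins. Section 3 proves the white noise inequality, which is the core of the paper. Section 4 discusses what remains open. The remaining proofs are in the supplement, after the references.

## 2 COINS UNDER CUBIC LOSS

We begin with bounds that hold for any number of coins.

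**Theorem 2.1** (Bounded Cubic Risk)**.** In model (1.1), for $2<q\le3$,

$$\mathbb E\|\widehat{\mathbf p}-\mathbf p\|_q^q\le\frac{q\log(2e)}{2(q-2)}\,\big(2m(\mathbf p)\big)^{3-q}.$$

Moreover, for $x\ge0$ we have $\|\widehat{\mathbf p}-\mathbf p\|_3^3\le\frac32(\log(2e)+x)$ with probability at least $1-e^{-x}$.

The number of pieces drops out at $q=3$. The next theorem shows that, among finely spaced vectors, the shape then affects only the constant. It also identifies the largest constant.

**Theorem 2.2** (Sharp Constant)**.** In model (1.1),

$$\lim_{\delta\downarrow0}\ \sup_{\operatorname{mesh}(\mathbf p)\le\delta}\mathbb E\|\widehat{\mathbf p}-\mathbf p\|_3^3=\frac13,\qquad \lim_{\delta\downarrow0}\ \inf_{\operatorname{mesh}(\mathbf p)\le\delta}\mathbb E\|\widehat{\mathbf p}-\mathbf p\|_3^3>0,$$

where $\mathbf p$ ranges over vectors of all lengths. The risk tends to $1/3$ as $m\to\infty$ along the staircases that repeat each of $0,\frac1m,\dots,1$ exactly $m^3$ times.

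**Remark 2.3.** For $p_i=i/n$ and $0<x<1$, the error $n^{1/3}(\widehat p_{\lceil xn\rceil}-x)$ converges in law to $(4x(1-x))^{1/3}\xi$, where $\xi$ has Chernoff's distribution [Brunk, 1970]. Lemma 2.8 below gives $\mathbb P(|\widehat p_i-p_i|>k)\le2e^{-2nk^3/3}$, so moments converge and are uniformly bounded. The cubic risk therefore tends to $\frac23\mathbb E|\xi|^3\approx0.14$, using the moments tabulated by Groeneboom and Wellner [2001]. Staircases are more than twice as costly as the straight line.

Theorem 2.2 comes from a statement that allows other noise distributions and places no restriction on the mesh.

**Condition A.** We observe $O_i=p_i+e_i$, where the $e_i$ are independent and centered, and the law of $e_i$ is determined by $p_i$. For some $\kappa$ and all real $\lambda$, $\mathbb Ee^{\lambda e_i}\le e^{\kappa^2\lambda^2/2}$. Furthermore $\operatorname{Var}(e_i)=v(p_i)$, where $v$ is continuous on $[0,1]$ and positive on $(0,1)$.

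Coins satisfy this with $\kappa=1/2$ and $v(a)=a(1-a)$.

**Theorem 2.4** (Sharp Constant for General Noise)**.** Under Condition A, the estimate (1.2) satisfies

$$\lim_{\epsilon\downarrow0}\ \sup_{n,\mathbf p}\ \mathbb E\sum_{i\in[n]}\min(|\widehat p_i-p_i|,\epsilon)^3=2\int_0^1v(a)\,da.$$

**Corollary 2.5** (Cube Root Bound)**.** Under Condition A, for $1\le q<3$,

$$\limsup_{n\to\infty}\ n^{1/3}\sup_{\mathbf p}\Big(\frac1n\mathbb E\|\widehat{\mathbf p}-\mathbf p\|_q^q\Big)^{1/q}\le\Big(2\int_0^1v(a)\,da\Big)^{1/3}.$$

For coins, the worst root mean squared error is thus at most $(1+o(1))(3n)^{-1/3}$. For Gaussian noise and signals of range at most $V$, rescaling gives $(2^{1/3}+o(1))(\sigma^2V/n)^{1/3}$. Here $2^{1/3}<1.26$. The constant of Zhang [2002] for $q=2$, proved under weaker moment assumptions, is about $2.75$. Linear signals show that no constant below $0.81$ is possible.

### 2.1 Minimax optimality

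**Proposition 2.6** (Minimax Rates Above Two)**.** In model (1.1), for $q>2$, $m\ge2$ and $n\ge1$,

$$\inf_{\widetilde{\mathbf p}}\ \sup_{m(\mathbf p)\le m}\mathbb E\|\widetilde{\mathbf p}-\mathbf p\|_q^q\asymp\min(m,n^{1/3})^{(3-q)_+},$$

with constants depending only on $q$. The estimate (1.2) attains this rate.

For $2<q\le3$ and $m\le n^{1/3}$, this exceeds the lower bound of Neykov [2019, Proposition 2.5] by a factor of order $(n/m^3)^{q/2-1}$.

### 2.2 Binomials

Suppose now that each coin is tossed $N$ times, with $N$ fixed. Neykov [2019, Section 2.2] compares two estimates. The pooled estimate applies (1.2) to the $n$ averages. The unpooled estimate applies it to all $nN$ tosses and then averages the fitted values of each coin. His bounds for squared loss slightly favor pooling. Under cubic loss, pooling does not improve the worst-case constant.

**Proposition 2.7** (Binomial Constant)**.** Both estimates satisfy the bounds of Theorem 2.1 divided by $N$. As $\delta\downarrow0$, the supremum of the cubic risk over $\operatorname{mesh}(\mathbf p)\le\delta$ tends to $1/(3N)$ for the pooled estimate, and to at most $1/(3N)$ for the unpooled one.

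### 2.3 Proof of Theorem 2.1

We examine one level $a$ at a time, as is customary since Groeneboom [1985]. Define

$$K^-(a)=\sum_i(p_i-a)^2\,\mathbb 1(\widehat p_i<a<p_i),\qquad K^+(a)=\sum_i(p_i-a)^2\,\mathbb 1(p_i<a<\widehat p_i),$$

and $K=K^-+K^+$. Since $\mathbf p$ and $\widehat{\mathbf p}$ are both monotone, at most one of $K^\pm(a)$ is nonzero.

**Lemma 2.8.** Under Condition A, $\mathbb P(K^\pm(a)\ge x)\le e^{-x/(2\kappa^2)}$ for all $a\in\mathbb R$ and $x>0$.

*Proof.* By symmetry it suffices to treat $K^-$. The weights $d_i=(p_i-a)_+$ are nonnegative and nondecreasing. If $K^-(a)>0$, let $U$ be the last index with $\widehat p_U<a$, so that $K^-(a)=\sum_{i\le U}d_i^2$.

The vector $\widehat{\mathbf p}$ lists the slopes of the greatest convex minorant of the partial sums of the $O_i$ [Robertson et al., 1988, Theorem 1.2.1]. This minorant touches the partial sums at $U$. Hence $\sum_{i=j}^U(O_i-a)\le0$ for every $j\le U$. Summation by parts gives $\sum_{i\le U}d_i(O_i-a)\le0$, that is, $-\sum_{i\le U}d_ie_i\ge K^-(a)$. The supermartingale

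$$\exp\Big\{\kappa^{-2}\sum_{i\le j}(-d_ie_i-d_i^2/2)\Big\},\qquad j\geq 0,$$

is therefore at least $e^{K^-(a)/(2\kappa^2)}$ at $j=U$. Apply Ville's inequality. □

*Proof of Theorem 2.1.* Let $d(a)=\min_i|p_i-a|$. Integrating $q|p_i-a|^{q-1}$ over the levels $a$ between $p_i$ and $\widehat p_i$ gives

$$\|\widehat{\mathbf p}-\mathbf p\|_q^q\le q\int d(a)^{q-3}K(a)\,da,\qquad\text{with equality for }q=3. \tag{2.1}$$

For coins, only $a\in[0,1]$ contributes. Lemma 2.8 gives $\mathbb P(2K(a)\ge y)\le\min(1,2e^{-y})$, so $\mathbb EK(a)\le\frac12\log(2e)$. Split $[0,1]$ into at most $2m(\mathbf p)$ intervals, on each of which $d$ is the distance to one endpoint. By concavity, $\int_0^1d(a)^{q-3}da\le(2m(\mathbf p))^{3-q}/(q-2)$. This proves the first claim.

For the second, put $T=\int_0^12K(a)\,da=\frac23\|\widehat{\mathbf p}-\mathbf p\|_3^3$. The Markov and Jensen inequalities yield

$$\mathbb P(T\ge\log(2e)+x)\le\mathbb E(T-\log2-x)_+\le\int_0^1\mathbb E(2K(a)-\log2-x)_+\,da\le e^{-x}.\qquad\square$$

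## 3 A SHARP INEQUALITY IN WHITE NOISE

Let $\theta:\mathbb R\to\mathbb R$ be nondecreasing, with range $V=\theta(\infty)-\theta(-\infty)\in(0,\infty)$. We observe

$$dY_t=\theta(t)\,dt+\sigma\,dW_t,\qquad t\in\mathbb R. \tag{3.1}$$

The isotonic estimate $\widehat\theta$ is the derivative of the greatest convex minorant of $Y$. It is defined for almost every $t$.

**Theorem 3.1** (Steps Are Least Favorable)**.**

(i) For $q\ge3$ and every such $\theta$,
$$\mathbb E\int_{\mathbb R}|\widehat\theta-\theta|^q\le\frac{2\sigma^2}{q-2}V^{q-2}.$$

(ii) For $2<q\le3$ and every step function $\theta$ with jumps $\Delta_1,\dots,\Delta_m$,
$$\mathbb E\int_{\mathbb R}|\widehat\theta-\theta|^q\le\frac{2\sigma^2}{q-2}\sum_{j=1}^m\Delta_j^{q-2}.$$

Both are equalities when $\theta$ is a single step. For any given jumps, equality in (ii) is approached as the distances between the jumps tend to infinity.

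We prove a slightly more general bound, which we also need for coins. Observe (3.1) on $(t_0,\infty)$, where $t_0\in\{-\infty,0\}$. Suppose that $\theta=c_j$ on $(t_j,t_{j+1})$, where $t_0<t_1<\dots<t_{m+1}=\infty$ and $\Delta_j=c_j-c_{j-1}>0$. Define the independent variables

$$\mathcal A_t(a)=\sup_{t_0<s\le t}\{Y_t-Y_s-a(t-s)\},\qquad \mathcal B_t(a)=\sup_{s\ge t}\{Y_t-Y_s+a(s-t)\},$$

with values in $[0,\infty]$. Let $w\ge0$ be locally integrable on $[0,\infty)$, and integrable if $t_0=0$. Put $\ell(u)=\int_0^uk^2w(k)\,dk$ and

$$\Gamma=\int_{t_0}^\infty\!\int_0^\infty k^2w(k)\,\mathbb E\exp\Big\{-\frac{2k}{\sigma^2}\mathcal A_t(\theta(t)-k)\Big\}\,dk\,dt.$$

We will see that $\Gamma$ bounds the risk from underestimation under the loss $\ell$.

**Proposition 3.2** (One-Sided Bound)**.** If $w$ is nonincreasing, then

$$\sigma^{-2}\Gamma\le\frac{\mathbb 1(t_0=0)}2\int_0^\infty w(k)\,dk+\sum_{j=1}^m\int_0^{\Delta_j}\frac{\ell(u)}{u^3}\,du.$$

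If $w$ is nondecreasing and $t_0=-\infty$, then $\sigma^{-2}\Gamma\le\int_0^V\ell(u)u^{-3}du$. Both are equalities when $t_0=-\infty$ and $m=1$.

The proof uses two properties of Brownian motion below a convex boundary. For the second we use the path exchange argument of Karlin and McGregor [1959].

**Lemma 3.3** (Convex Boundaries)**.** Let $L\in(0,\infty]$. Let $g$ be continuous, convex and piecewise linear with finitely many pieces, with $g(0)=0$. For $x>0$ put

$$S(a,x)=\mathbb P\Big(\sup_{0\le s<L}\{W_s-g(s)-as\}>x\Big).$$

(a) For $h>0$, we have $e^{-2hx}S(a,x)\le S(a+h,x)\le S(a,x)$.

(b) The function $x\mapsto\log S(a,x)$ is concave and tends to $0$ as $x\downarrow0$.

*Proof.* By monotone convergence we may assume $L<\infty$. Absorbing $as$ into $g$, we may also assume $a=0$.

(a) The upper bound is clear. For the lower bound, $\widetilde W_u=uW_{1/u}$ is a Brownian motion, and $b(u)=ug(1/u)$ is nonincreasing by convexity. We have

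$$S(h,x)=\mathbb P\big(\widetilde W_u>xu+b(u)+h\text{ for some }u>1/L\big).$$

Let $\rho$ be the first $u\ge1/L$ with $\widetilde W_u\ge xu+b(u)$. Then $\mathbb P(\rho<\infty)\ge S(0,x)$. Given $\rho<\infty$, with probability $e^{-2hx}$ some $r>0$ satisfies $\widetilde W_{\rho+r}-\widetilde W_\rho>xr+h$. Since $b$ is nonincreasing, the displayed event then occurs at $u=\rho+r$.

(b) Let $\tau_x$ be the first time that $W-g$ hits $x$, and put $\bar S(x)=\mathbb P(\tau_x\le L)>0$. By the strong Markov property, for $y>0$,

$$\frac{\bar S(x+y)}{\bar S(x)}=\mathbb E[\psi(\tau_x)\mid\tau_x\le L],\qquad \psi(t)=\mathbb P\Big(\sup_{0\le r\le L-t}\{W_r-g(t+r)+g(t)\}\ge y\Big).$$

Convexity of $g$ makes $\psi$ nonincreasing.

For $x<x'$, run independent copies of $W-g$ from $-x$ and $-x'$, and let $\tau,\tau'$ be their hitting times of zero. On $\{\tau'\le t<\tau\le L\}$ the paths meet before time $\tau'$. Exchanging them after their first meeting preserves their joint law and maps this event into $\{\tau\le t<\tau'\le L\}$. Thus

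$$\mathbb P(\tau_{x'}\le t)\,\mathbb P(t<\tau_x\le L)\le\mathbb P(\tau_x\le t)\,\mathbb P(t<\tau_{x'}\le L).$$

Equivalently, the law of $\tau_x$ given $\tau_x\le L$ is stochastically increasing in $x$. It follows that $\bar S(x+y)/\bar S(x)$ is nonincreasing in $x$. So $\log\bar S$ is monotone and midpoint concave, hence concave and continuous. In particular $\bar S=S(0,\cdot)$. Finally, $S(0,0+)=1$ because $g$ is linear near zero. □

### 3.1 Proof of Proposition 3.2

Replacing $Y_t$ by $\sigma^{-2}Y_{\sigma^2t}$ reduces the claim to $\sigma=1$. We construct a potential that pays for $\Gamma$ exactly along the flat pieces of $\theta$, and then bound its increase at each jump.

*Step 1: flat pieces.* Let $\phi(x)=(x+\frac12)e^{-2x}$, with $\phi(\infty)=0$. Then $\phi'(0)=0$ and $\frac12\phi''+\phi'=-e^{-2x}$. Define

$$G_t(c)=\int_0^\infty w(k)\,\mathbb E\phi\big(k\mathcal A_t(c-k)\big)\,dk.$$

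This is finite: either $w$ is integrable, or $t_0=-\infty$ and $\mathcal A_t(a)=\infty$ for all $a\le c_0$.

On $(t_j,t_{j+1})$, the process $\mathcal A_t=\mathcal A_t(c_j-k)$ is either identically infinite or a Brownian motion with drift $k$ reflected at zero. The reflection term in Itô's formula vanishes because $\phi'(0)=0$. Therefore

$$\frac d{dt}\mathbb E\phi(k\mathcal A_t)=-k^2\,\mathbb Ee^{-2k\mathcal A_t}.$$

On the last piece, $\mathcal A_t\to\infty$ as $t\to\infty$. Integrating in $t$ and $k$ and summing over the pieces gives

$$\Gamma=\frac{\mathbb 1(t_0=0)}2\int_0^\infty w(k)\,dk+\sum_{j=1}^m\big[G_{t_j}(c_j)-G_{t_j}(c_{j-1})\big]. \tag{3.2}$$

*Step 2: a differential inequality.* Fix $t=t_j$ with $j\geq1$, and let $S(a,x)=\mathbb P(\mathcal A_t(a)>x)$. Lemma 3.3 applies with $L=t-t_0$ and the convex function $g(s)=-\int_{t-s}^t\theta$. For $k>0$ define

$$Z(k,a)=4k^2\int_0^\infty xe^{-2kx}S(a,x)\,dx,\qquad Q(k,a)=8k^2\int_0^\infty x^2e^{-2kx}S(a,x)\,dx.$$

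Since $\phi'(x)=-2xe^{-2x}$, we have $Z(k,a)=1-2\mathbb E\phi(k\mathcal A_t(a))\in(0,1]$. Lemma 3.3(a) gives $0\le Z(k,a)-Z(k,a+h)\le hQ(k,a)$, and $Q\le2/k$. Differentiating directly in $k$, we conclude that $Z$ is locally Lipschitz and that almost everywhere

$$\partial_kZ=\frac{2Z}k-Q,\qquad 0\le-\partial_aZ\le Q. \tag{3.3}$$

Next we compare $S$ with an exponential tail, as in the moment inequalities of Barlow et al. [1963]. Choose $r\ge0$ with $Z=(2k/(2k+r))^2$. This means that

$$\int_0^\infty xe^{-2kx}\big(S(a,x)-e^{-rx}\big)\,dx=0.$$

By Lemma 3.3(b), the difference in parentheses is nonnegative up to some finite point $x_0$ and nonpositive afterwards. Multiplying the integrand by $x-x_0$ therefore makes the integral nonpositive. Hence

$$Q\le\frac{16k^2}{(2k+r)^3}=\sqrt Z\cdot\frac{2Z}k=\sqrt Z\,(\partial_kZ+Q).$$

With (3.3) this yields $(1-\sqrt Z)(-\partial_aZ)\le(1-\sqrt Z)Q\le\sqrt Z\,\partial_kZ$. Rearranging,

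$$0\le-\partial_aZ\le\sqrt Z\,(\partial_kZ-\partial_aZ). \tag{3.4}$$

*Step 3: the cost of a jump.* For $c\in(c_{j-1},c_j)$ put $\zeta_c(k)=\sqrt{Z(k,c-k)}$. This function is locally Lipschitz, with values in $(0,1]$. For almost every $(c,k)$, the right side of (3.4) at $(k,c-k)$ equals $2\zeta_c^2\zeta_c'$. In particular $\zeta_c$ is nondecreasing for almost every $c$, and

$$G_t(c_j)-G_t(c_{j-1})=\frac12\int_{c_{j-1}}^{c_j}\!\int_0^\infty w(k)(-\partial_aZ)(k,c-k)\,dk\,dc\le\int_{c_{j-1}}^{c_j}\!\int_0^\infty w\,\zeta_c^2\,\zeta_c'\,dk\,dc. \tag{3.5}$$

Suppose that $w$ is nonincreasing, and let $u=c-c_{j-1}$. Before time $t$ we have $\theta\le c_{j-1}$, so $S(c-k,x)\le e^{-2(u-k)x}$ for $k<u$. This gives $k\ge u\zeta_c(k)$, which is trivially true for $k\ge u$ as well. The last inner integral in (3.5) is then at most

$$\int_0^1w(uz)z^2\,dz=\frac{\ell(u)}{u^3}.$$

Suppose instead that $w$ is nondecreasing and $t_0=-\infty$, and let $u=c-c_0$. Since $\theta\ge c_0$, we have $S(c-k,x)\ge e^{-2(u-k)_+x}$. Thus $\zeta_c(k)=1$ for $k\ge u$, and $k\le u\zeta_c(k)$ for $k<u$. The inner integral is again at most $\ell(u)/u^3$.

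Substituting in (3.2) proves both bounds. When $t_0=-\infty$ and $m=1$, we have $S(a,x)=e^{-2(a-c_0)_+x}$, and (3.2) gives directly

$$\Gamma=\frac12\int_0^Vw(k)\Big(1-\frac{k^2}{V^2}\Big)dk=\int_0^V\frac{\ell(u)}{u^3}\,du.\qquad\square$$

### 3.2 Proof of Theorem 3.1

First let $\theta$ be a step function, and take $t_0=-\infty$ and $w(k)=qk^{q-3}$. Then $\ell(u)=u^q$ and $\int_0^\Delta\ell(u)u^{-3}du=\Delta^{q-2}/(q-2)$.

The function $Y_s-as$ has the same infimum as its greatest convex minorant, whose slope is $\widehat\theta-a$. Hence $\widehat\theta(t)<a$ implies $\mathcal A_t(a)<\mathcal B_t(a)$, and $\widehat\theta(t)>a$ implies the reverse inequality. This is the usual switching relation, and it gives

$$\mathbb E\int(\theta-\widehat\theta)_+^q=\int_{\mathbb R}\int_0^\infty qk^{q-1}\,\mathbb P\big(\mathcal A_t(\theta(t)-k)<\mathcal B_t(\theta(t)-k)\big)\,dk\,dt. \tag{3.6}$$

By monotonicity, $\mathbb P(\mathcal B_t(\theta(t)-k)>x)\le e^{-2kx/\sigma^2}$, with equality after the last jump. So (3.6) is at most $\Gamma$. For a single step it equals $\Gamma$, because times before the jump contribute to neither. Now apply Proposition 3.2. The reflection $\theta(t)\mapsto-\theta(-t)$ gives the same bounds and equalities for $(\widehat\theta-\theta)_+$.

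For a general $\theta$ in (i), approximate it uniformly by monotone step functions of range at most $V$. The estimates converge uniformly outside a null set, because $\widehat\theta(t)=\sup_{s<t}\inf_{u>t}(Y_u-Y_s)/(u-s)$. Fatou's lemma finishes the proof of (i).

For sharpness in (ii), keep only the part of (3.6) with $t\in(t_j,t_{j+1})$ and $k<\Delta_j$. There $\mathcal A_t$ is at most its value for the signal that has only the $j$th jump. Also, $\mathcal B_t$ is at least its value for that signal with the supremum stopped at $t_{j+1}$. As the gaps grow, monotone convergence shows that the $j$th jump contributes at least $\sigma^2\Delta_j^{q-2}/(q-2)-o(1)$. Reflection gives the other half. □

## 4 DISCUSSION

Piecewise constant vectors have a faster rate for every exponent below three. At three they are least favorable, and the worst-case risk can be computed exactly. Theorem 3.1 resembles the endpoint Lieb–Thirring inequality of Hundertmark et al. [1998], where the extremizer is likewise a point mass rather than a spread-out measure. We know of no formal connection.

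Several constants remain open. Without a restriction on the mesh, we have shown only that the largest cubic risk for coins lies between $1/3$ and $2.54$. Boundary effects and large jumps then contribute, and the Brownian limit does not capture them. We do not claim that Corollary 2.5 is sharp for $q<3$. We also do not know whether the infimum in Theorem 2.2 tends to the value $\frac23\mathbb E|\xi|^3$ of the straight line.

## A SUPPLEMENT: REMAINING PROOFS

The discrete counterparts of $\mathcal A$ and $\mathcal B$ are the independent variables

$$A_i(a)=\max_{1\le l\le i}\sum_{j=l}^{i-1}(O_j-a)\ge0,\qquad B_i(a)=\max_{i\le l\le n}\sum_{j=i}^l(a-O_j).$$

By (1.2), $\widehat p_i<a$ if and only if $A_i(a)<B_i(a)$.

We use the invariance principle of Prokhorov [1956] in the following form. Consider independent centered increments on a time grid of spacing $1/h$, with variances $(1+o(1))/h$ and third absolute moments $O(h^{-3/2})$, uniformly. As $h\to\infty$, their linearly interpolated partial sums converge weakly to $W$ in $C[0,H]$. Equivalently, they converge in the bounded Lipschitz metric.

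### A.1 Proof of Theorem 2.4

The reflection $O_i\mapsto1-O_{n+1-i}$ preserves Condition A and $\int_0^1v$. It therefore suffices to show that the supremum of

$$R_\epsilon(\mathbf p)=\mathbb E\sum_i\min\big((p_i-\widehat p_i)_+,\epsilon\big)^3=\sum_i\int_0^\epsilon3k^2\,\mathbb P(\widehat p_i<p_i-k)\,dk$$

tends to $\int_0^1v$.

**Upper bound.** Fix $\gamma\in(0,1/4)$ and let $M=\lceil\epsilon^{-1/2}\rceil$. Group the indices into blocks according to which interval $[(b-1)/M,b/M)$ contains $p_i$, closing the last interval. Call a block interior if its interval lies in $[\gamma,1-\gamma]$.

The other blocks involve a set of levels $a=p_i-k$ of measure at most $2(\gamma+1/M+\epsilon)$. Since $\mathbb EK^-(a)\le2\kappa^2$, they contribute at most $12\kappa^2(\gamma+1/M+\epsilon)$.

Fix a nonempty interior block $b$, and shift the indices so that it starts at $1$. Consider (3.1) with $t_0=0$, $\sigma^2=v(b/M)$ and $\theta(t)=p_{\lceil t\rceil}$, held constant after the block ends. We claim that

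$$\mathbb P(\widehat p_i<p_i-k)\le\mathbb E\exp\{-2k\mathcal A_t(p_i-k)/\sigma^2\}+\rho(\epsilon) \tag{A.1}$$

for all $i$ in the block, $0<k\le\epsilon$ and $t\in(i-1,i)$. Here $\rho(\epsilon)\to0$, and $\rho$ depends only on $\gamma$ and the noise family. The $o(1)$ terms below are uniform in the same sense. Write $a=p_i-k$ and $\lambda_0=2k/\sigma^2=O(\epsilon)$.

*The future.* A Taylor expansion gives $\log\mathbb Ee^{-\lambda e_j}\le\lambda^2v(p_j)/2+C_\kappa\lambda^3$ for $\lambda\in[0,1]$. Take $\lambda=\beta\lambda_0$, where $\beta=\beta(\epsilon)\uparrow1$ sufficiently slowly. Let $j\ge i$, so that $p_j-a\ge k$.

- If $p_j-a\le\sqrt\epsilon$, then $v(p_j)=\sigma^2+o(1)$, and the logarithm is at most $\lambda k$.
- If $p_j-a>\sqrt\epsilon$, then it is at most $\kappa^2\lambda^2/2\le\lambda(p_j-a)$ for small $\epsilon$.

In both cases $\mathbb Ee^{\lambda(a-O_j)}\le1$, so Ville's inequality gives $\mathbb P(B_i(a)>x)\le e^{-\lambda x}$. Since $y^\beta\le y+1-\beta$ on $[0,1]$,

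$$\mathbb P(\widehat p_i<a)\le\mathbb Ee^{-\lambda A_i(a)}\le\mathbb Ee^{-\lambda_0A_i(a)}+o(1).$$

*The past.* Let $h=\sigma^2/k^2$ and $L=(i-1)/h$. On $[0,L]$, let $X$ linearly interpolate the values $X(j/h)=k\sigma^{-2}(e_{i-1}+\dots+e_{i-j})$. Continue it past $L$ with independent $\mathcal N(0,1/h)$ increments. Put

$$g(s)=\frac k{\sigma^2}\int_0^{hs}\big(a-\theta(i-1-r)\big)\,dr,\qquad F_H(x)=\exp\Big\{-2\sup_{0\le s\le\min(L,H)}\big(x(s)-g(s)\big)\Big\}.$$

The function $g$ is convex, and it is linear between the same grid points as $X$. Restricting the maximum in $A_i(a)$ shows that $e^{-\lambda_0A_i(a)}\le F_H(X)$. Brownian scaling gives $\mathbb Ee^{-\lambda_0\mathcal A_{i-1}(a)}=\mathbb EF_\infty(W)$, with the convention $\mathcal A_0=0$.

On paths started at zero, $F_H$ is bounded by $1$ and is $2$-Lipschitz, whatever $g$ and $L$ are. The invariance principle, applied along arbitrary sequences of configurations, therefore gives $\mathbb EF_H(X)=\mathbb EF_H(W)+o(1)$ for fixed $H$.

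We also need $\mathbb EF_H(W)-\mathbb EF_\infty(W)\to0$ as $H\to\infty$, uniformly in $g$ and $L$. The difference vanishes if $L\le H$. Otherwise, consider the right derivative of $g$ at $H/2$.

- If it is at most $H^{-1/3}$, then $\mathbb EF_H(W)\le\mathbb E\exp\{-2\sup_{s\le H/2}(W_s-H^{-1/3}s)\}$, which tends to zero.
- If it exceeds $H^{-1/3}$, then $F_H(W)\ne F_\infty(W)$ requires $W_{H/2+r}-W_{H/2}>H^{-1/3}r$ for some $r\ge H/2$. By Ville's inequality this has probability at most $\exp(-H^{1/3}/4)$.

Finally, $\mathcal A_t(a)\le\mathcal A_{i-1}(a)+k+2\sigma\max_{0\le r\le1}|W_{i-1+r}-W_{i-1}|$. Replacing $i-1$ by $t$ thus costs $O(\lambda_0)$. This proves (A.1).

*Summation.* Average (A.1) over $t\in(i-1,i)$, integrate against $3k^2dk$, and sum over $i$. By Proposition 3.2 with $w=3\cdot\mathbb 1_{[0,\epsilon]}$, the main terms from block $b$ total at most $v(b/M)(\frac32\epsilon+\frac1M)$. Since $M\epsilon\to0$, their sum over blocks is at most $\int_0^1v+o(1)$.

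The excess of the left side of (A.1) over its main term is at most $\min\{\rho,\mathbb P(\widehat p_i<a)\}$. Fix $a$ and let $s_i=\sum_{j\le i}(p_j-a)_+^2$, in the original indexing. The event $\widehat p_i<a$ forces $K^-(a)\ge s_i$. By Lemma 2.8, the total excess at level $a$ is at most

$$3\sum_i(s_i-s_{i-1})\min\{\rho,e^{-s_i/(2\kappa^2)}\}\le3\int_0^\infty\min\{\rho,e^{-x/(2\kappa^2)}\}\,dx=6\kappa^2\rho\log(e/\rho).$$

Only levels in $[-\epsilon,1]$ occur, so the excess is $o(1)$ overall. Letting $\epsilon\downarrow0$ and then $\gamma\downarrow0$ proves the upper bound.

**Lower bound.** Let $\mathbf p$ be the staircase of Theorem 2.2, with $m\ge1/\epsilon$. Given $x,k\in(0,1)$ and $t\in(0,m)$, let $i$ be the $\lceil tm^2\rceil$th index at which $\mathbf p$ equals $\lceil xm\rceil/m$. Put $a=p_i-k/m$. Rewriting the sums as integrals,

$$R_\epsilon(\mathbf p)\ge\int_0^1\!\int_0^m\!\int_0^13k^2\,\mathbb P\big(A_i(a)<B_i(a)\big)\,dk\,dt\,dx.$$

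Fix $(x,t,k)$, and rescale time by $m^2$ and space by $m$. On bounded time windows, the walks defining $A_i(a)$ and $B_i(a)$ converge as $m\to\infty$ to the processes defining $\mathcal A_t(1-k)$ and $\mathcal B_t(1-k)$, for $\theta=\mathbb 1_{(0,\infty)}$, $t_0=-\infty$ and $\sigma^2=v(x)$.

After $\lceil tm^2\rceil$ steps, both walks have drift at most $-\min(k,1-k)/m$ per step. By Ville's inequality, their maxima occur within $Hm^2$ steps with probability tending to one as $H\to\infty$, uniformly in $m$. Hence $(A_i(a),B_i(a))/m$ converges in law to $(\mathcal A_t(1-k),\mathcal B_t(1-k))$.

For this single step and $q=3$, the integral (3.6) equals $v(x)$. The portmanteau theorem and Fatou's lemma now give $\liminf_{m}R_\epsilon(\mathbf p)\ge\int_0^1v$. □

### A.2 Proof of Theorem 2.2

**The supremum.** The staircases have mesh $1/m$, and $2\int_0^1a(1-a)\,da=1/3$. The lower bound thus follows from Section A.1.

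For the upper bound, fix $\epsilon>0$ and suppose $\operatorname{mesh}(\mathbf p)\le\delta$. If $\widehat p_i<a<p_i-\epsilon$, then at least $\lfloor\epsilon/(2\delta)\rfloor$ indices $j<i$ have $p_j\in[a+\epsilon/2,a+\epsilon]$. Hence $K(a)\ge x_\delta:=\lfloor\epsilon/(2\delta)\rfloor\epsilon^2/4$. The same holds for overestimation. Therefore

$$\mathbb E\|\widehat{\mathbf p}-\mathbf p\|_3^3\le\mathbb E\sum_i\min(|\widehat p_i-p_i|,\epsilon)^3+3\int_0^1\mathbb E\big[K(a)\mathbb 1(K(a)\ge x_\delta)\big]\,da.$$

By Lemma 2.8, the last term tends to zero uniformly as $\delta\downarrow0$. Now let $\epsilon\downarrow0$ and apply Theorem 2.4.

**The infimum.** We use a local window of the kind studied by Cator [2011]. Extend $\mathbf p$ by zeros on the left and ones on the right, and set

$$r_i=\min\{r\in\mathbb N:\ p_{i+r}-p_{i-r}\ge r^{-1/2}\}.$$

Then $r_i\ge(2\delta)^{-2/3}$ and $r_j\le r_i+|i-j|$. Let $\delta$ be small, let $p_i\in[\frac14,\frac34]$, and write $r=r_i$. By minimality, $|p_j-p_i|\le2r^{-1/2}$ whenever $|j-i|<r$. All such $j$ therefore lie in $[n]$ and have $p_j\in[\frac18,\frac78]$.

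By reflection we may assume $p_i-p_{i-r}\ge2\mu$, where $\mu=r^{-1/2}/4$. With $a=p_i-\mu$,

$$A_i(a)\le\frac{\sqrt r}2+\max_{1\le l\le i}\sum_{j=l}^{i-1}(e_j-\mu),\qquad B_i(a)\ge-3\sqrt r-\sum_{j=i}^{i+r-1}e_j.$$

Since $\mathbb Ee^{8\mu(e_j-\mu)}\le1$, Ville's inequality gives $\mathbb P(A_i(a)\le\sqrt r)\ge1-e^{-1}$. By the Berry–Esseen theorem, $\mathbb P(B_i(a)>\sqrt r)$ is at least a positive absolute constant once $\delta$ is small. By independence, $\mathbb E|\widehat p_i-p_i|^3\ge c\,r_i^{-3/2}$ for an absolute constant $c>0$.

Let $i_1$ be the first index with $p_{i_1}\ge\frac14$. As long as $p_{i_l}\le\frac12$, set $i_{l+1}=i_l+r_{i_l}-1$. With $r=r_{i_l}$,

$$\sum_{i_l\le j<i_{l+1}}r_j^{-3/2}\ge(r-1)(2r)^{-3/2}\ge\frac{r^{-1/2}}6\ge\frac{p_{i_{l+1}}-p_{i_l}}{12}.$$

All the indices used have $p_j\in[\frac14,\frac34]$. Summing over $l$ bounds the risk below by $c(\frac14-\delta)/12$. □

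### A.3 Proofs of Corollary 2.5 and Propositions 2.6 and 2.7

*Proof of Corollary 2.5.* If $a$ is at distance $d\ge0$ from $[0,1]$, then $K(a)$ is either zero or at least $d^2$. Lemma 2.8 gives $\mathbb EK(a)\le2(d^2+2\kappa^2)e^{-d^2/(2\kappa^2)}$. By (2.1), $\mathbb E\|\widehat{\mathbf p}-\mathbf p\|_3^3\le C_\kappa$. Since $y^q\le\min(y,\epsilon)^q+\epsilon^{q-3}y^3$ for $y\geq0$, Jensen's inequality yields

$$\frac1n\mathbb E\|\widehat{\mathbf p}-\mathbf p\|_q^q\le\Big(\frac1n\mathbb E\sum_i\min(|\widehat p_i-p_i|,\epsilon)^3\Big)^{q/3}+\frac{C_\kappa\epsilon^{q-3}}n.$$

Multiply by $n^{q/3}$, let $n\to\infty$ and then $\epsilon\downarrow0$, and use Theorem 2.4. □

*Proof of Proposition 2.6.* For $q\le3$, the upper bound follows from Theorem 2.1 and the inequality $\|\mathbf x\|_q^q\le n^{1-q/3}\|\mathbf x\|_3^q$. For $q>3$, it follows from the cubic bound and $|\widehat p_i-p_i|\le1$.

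For the lower bound we use Assouad's method. Let $M=\min(m-1,\lfloor n^{1/3}\rfloor)$ if $q\le3$, and $M=1$ otherwise. Put $c_b=\frac14+\frac b{2M}$. Divide the first $M^3$ coins into $M$ consecutive blocks of size $M^2$. Give block $b$ either the probability $c_{b-1}$ or the probability $c_b$, and give any remaining coins the probability $c_M$. All $2^M$ resulting vectors are monotone and have at most $m$ values.

Two vectors differing in one block have Kullback–Leibler divergence at most $M^2\cdot\frac{16}3(2M)^{-2}=\frac43$. Their total variation distance is then at most $\sqrt{2/3}$. Also $|x-c_{b-1}|^q+|x-c_b|^q\ge2(4M)^{-q}$ for every $x$. Pairing the vectors block by block shows that every estimator has average risk at least $(1-\sqrt{2/3})\,4^{-q}M^{3-q}$, which is of the stated order. □

*Proof of Proposition 2.7.* The averages lie in $[0,1]$ and satisfy Condition A with $\kappa^2=1/(4N)$ and $v(a)=a(1-a)/N$. The proof of Theorem 2.1 and the first half of Section A.2 therefore apply to the pooled estimate, with the risk bounds divided by $N$.

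For the unpooled estimate, repeating each entry of $\mathbf p$ exactly $N$ times changes neither $m(\mathbf p)$ nor the mesh. By Jensen's inequality, the $\ell_q^q$ loss after averaging is at most $1/N$ times the loss over all $nN$ tosses. Theorems 2.1 and 2.2 complete the proof. □
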